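# On the Convergence of an Iterative Mechanism for Coupling Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Garcia, Khatami, Eksin and Sezer [1] asserts that their iterative market coupling mechanism converges to the flows, angles and locational marginal prices of the centralized DC optimal power flow. We show that the theorem is false as stated, so it has no proof at full strength. On a three-bus network with quadratic costs and no congestion, the iterates circle the optimum forever. Such an instance exists for every admissible choice of step sizes. We then prove two substitutes. First, if the original iterates and capacity prices converge, their limit is optimal. Second, the full conclusion holds if one keeps the averaging rule and its step sizes but changes the problem that each area solves. The amended mechanism is an instance of classical operator splitting, and its convergence follows from one inequality. That inequality also bounds the gain from misreporting.

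## 1 Introduction

Neighboring electricity markets are often cleared by separate operators, although the tielines between them make their dispatch problems interdependent. A coupling mechanism should lead these operators to the jointly optimal use of the tielines while asking only for information at the borders.

In the mechanism of [1], each area repeatedly re-solves its own DC optimal power flow (DC-OPF) against its neighbors' prices and angles. The reports are averaged with diminishing weights, and a capacity price responds to overloads. Theorem 1 of [1] states that the averages converge to the centralized solution. The results of [1] on participation, incentives and budget balance all invoke that theorem.

A simpler proof of this statement cannot be given, because the statement is false (Theorem 1 below). What remains true for the original mechanism is that its limits are optimal (Proposition 1). We recover convergence by amending the mechanism (Theorem 2). The proof is short and needs neither self-sufficient areas, nor Lipschitz multipliers, nor square-summable steps. We stress that Theorem 2 concerns a different algorithm from that of [1]. Section 5 derives an incentive guarantee for it.

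## 2 Literature Review

The area problems of [1] descend from the decomposition of Bakirtzis and Biskas [2]. For the related decomposition of Conejo, Nogales and Prieto [3], local convergence of the basic scheme rests on a condition that limits the coupling between subproblems. No such condition appears in [1], which relies on averaging instead. The same updates are used in [4] for a chance-constrained model, which we do not examine. Averaged best responses have long been known to cycle in games [5]. We are not aware of an earlier counterexample to the theorem of [1].

Our amendment applies the relaxed Peaceman–Rachford (or Douglas–Rachford) method of Lions and Mercier [6] and Eckstein and Bertsekas [7]. Quadratic penalties on duplicated border variables were used for optimal power flow by Kim and Baldick [8]. Neither the method nor its decreasing-distance argument is new. We arrange the method so that its relaxation step is exactly the averaging of reports in [1], and we prove convergence directly.

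The transfers in Section 5 are of Groves type [9]. Estimating them from successive reports is an idea of [1]. Asymptotic incentive compatibility of distributed algorithms was studied by Tanaka, Farokhi and Langbort [10].

## 3 Allocation and Pricing of Tieline Capacity

### 3.1 Centralized DC-OPF

A connected network with positive reactances is divided into at least two areas. Each tieline has two ends, $(i,j)$ and $(j,i)$, a reactance $\bar x_{ij}$ and a capacity $\bar T_{ij}>0$. Let $\mathcal T_a$ be the set of ends $(i,j)$ with bus $i$ in area $a$. We call such a bus a *boundary bus*, and write $T_{ij}$ for the export at that end.

Area $a$ has variables $y_a=(P_a,\theta_a,T_a)$: generation, angles and exports. Its cost $C_a(P_a)$ is a sum of strictly convex differentiable generator costs. Its nodal balance is
$$h_a(y_a):=B_a\theta_a+R_aT_a-M_aP_a+D_a=0,\tag{1}$$
where $B_a$ is the internal admittance matrix, $R_a$ and $M_a$ assign tieline ends and generators to buses, and $D_a$ is the load.

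Let $Y_a^\circ$ be the polyhedron given by the finite generator limits, the internal line limits and, in area 1, the slack condition $\theta_1=0$. Let $Y_a$ be the part of $Y_a^\circ$ where (1) holds. We drop the index $a$ for products over all areas and put $C=\sum_aC_a$. The centralized problem minimizes $C$ over $y\in Y$ subject to
$$T_{ij}=(\theta_i-\theta_j)/\bar x_{ij},\qquad |T_{ij}|\le \bar T_{ij}\qquad\text{at every end }(i,j).\tag{2}$$

We assume that this problem is feasible, as the theorem of [1] presupposes. Its solution $y^*$ is unique, since strict convexity fixes $P^*$ and connectedness then fixes the angles and flows. A vector $\alpha$ consists of *locational marginal prices* if $y^*$ minimizes $C+\langle\alpha,h\rangle$ over the points of $Y^\circ$ satisfying (2). These vectors form a convex set $\Lambda$.

### 3.2 Decentralized DC-OPF and the Original Mechanism

Call step sizes $\rho_k\in(0,1]$ *admissible* if $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$. Fix $\beta\in(0,1)$. The mechanism of [1] starts from the separately cleared markets with $\alpha^0=0$ and $\mu^0=0$. With truthful areas, iteration $k$ has three steps.

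1. Area $a$ solves
$$\min_{y_a\in Y_a}\ C_a(P_a)+\sum_{(i,j)\in\mathcal T_a}\Big[\frac{\mu_{ij}^{k-1}}2|T_{ij}|-\alpha_j^{k-1}T_{ij}\Big]\quad\text{s.t. } T_{ij}=\frac{\theta_i-\theta_j^{k-1}}{\bar x_{ij}}.\tag{3}$$
It reports $\hat x_a^k=(\hat T_a^k,\hat\theta_a^k,\hat\alpha_a^k)$, where $\hat\alpha_a^k$ is the multiplier of (1).

2. The reports are averaged:
$$x^k=(1-\rho_k)x^{k-1}+\rho_k\hat x^k.\tag{4}$$

3. The capacity prices become
$$\mu_{ij}^k=\max\Big\{0,\ \mu_{ij}^{k-1}+\beta\Big(\frac{|T_{ij}^k|+|T_{ji}^k|}2-\bar T_{ij}\Big)\Big\}.\tag{5}$$

Only boundary angles and prices need to be communicated. Theorem 1 of [1] claims that, if every area can serve its load with zero tieline flows, then $x^k=(T^k,\theta^k,\alpha^k)$ converges to the centralized flows, angles and prices.

## 4 Convergence Analysis

### 4.1 A Three-Bus Counterexample

Take three single-bus areas joined in a path $1-2-3$ by tielines of reactance $1$ and capacity $D$. Each area has load $D$ and one generator with range $[0,2D]$, so each can serve its own load. In terms of the net exports $q_a=P_a-D$, the costs are
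$$C_1=20q_1+\frac{q_1^2}{2},\qquad C_2=\frac{q_2^2}{8},\qquad C_3=\frac{q_3^2}{30}.$$
For $D>19$, equating marginal costs gives the centralized solution
$$\alpha^*=(1,1,1),\qquad q^*=(-19,4,15),\qquad\theta^*=(0,19,34).$$
The mechanism starts with all flows, angles and prices equal to zero.

**Theorem 1.** *Let $(\rho_k)$ be admissible, let $\beta\in(0,1)$, and put $\Gamma=\prod_k(1+\rho_k^2)^{1/2}<\infty$. If $D\ge150\,\Gamma$, then all reports exist and are unique, and $\mu^k=0$ for every $k$. None of the sequences $T_{21}^k$, $\theta_2^k$, $\alpha_2^k$ converges.*

For example, $\rho_k=1/k$ gives $\Gamma^2=(\sinh\pi)/\pi<4$, so $D=300$ suffices.

*Proof.* We first solve the iteration with $\mu=0$ and without generator limits. We then check that this is the actual iteration.

*The reports.* In (3), area 1 has $\hat\theta_1=0$ and must export $\hat q_1=-\theta_2$. Area 2 chooses its angle $t$ to minimize $(2t-\theta_3)^2/8-\alpha_1t-\alpha_3(t-\theta_3)$. Area 3 minimizes $q_3^2/30-\alpha_2q_3$. Each area's reported price is its marginal cost. Hence
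$$\hat\alpha_1=20-\theta_2,\qquad \hat\alpha_2=\frac{\alpha_1+\alpha_3}2,\qquad \hat\alpha_3=\alpha_2,$$
$$\hat\theta_2=\frac{\theta_3}2+\alpha_1+\alpha_3,\qquad \hat\theta_3=\theta_2+15\alpha_2 .$$
Let a tilde denote the deviation from the centralized solution, and set
$$w_0=2\tilde\alpha_2,\quad w_1=\tilde\alpha_1+\tilde\alpha_3,\quad w_2=\tilde\alpha_2-\tilde\theta_2,\quad w_3=-\tfrac12(\tilde\alpha_1+\tilde\alpha_3+\tilde\theta_3).$$
Substitution gives
$$(\hat w_0,\hat w_1,\hat w_2,\hat w_3)=(w_1,w_2,w_3,-4w_0).$$
For each root $\lambda=\pm1\pm\mathrm i$ of $\lambda^4=-4$, the quantity $\zeta_\lambda=\lambda^3w_0+\lambda^2w_1+\lambda w_2+w_3$ therefore satisfies $\hat\zeta_\lambda=\lambda\zeta_\lambda$. By (4),
$$\zeta_{1+\mathrm i}^k=(1+\mathrm i\rho_k)\,\zeta_{1+\mathrm i}^{k-1},\qquad \zeta_{-1+\mathrm i}^k=(1-2\rho_k+\mathrm i\rho_k)\,\zeta_{-1+\mathrm i}^{k-1}.\tag{6}$$
The other two quantities are the conjugates of these, and
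$$w_j=\tfrac14\sum_\lambda\lambda^{j-3}\zeta_\lambda.\tag{7}$$
Initially $w=(-2,-2,18,18)$, so $\zeta^0_{1+\mathrm i}=40+10\mathrm i$ and $\zeta^0_{-1+\mathrm i}=-4+18\mathrm i$.

*No limit binds.* Both factors in (6) have modulus at most $(1+\rho_k^2)^{1/2}$, so $|\zeta_\lambda^k|\le42\Gamma$. By (7), $|w_0|,|w_1|,|w_2|,|w_3|$ are at most $15\Gamma,21\Gamma,30\Gamma,42\Gamma$, respectively. The reported exports and flows are
$$\hat q_1=\hat T_{12}=-19-\tfrac12w_0+w_2,\qquad \hat q_2=4+2w_1,\qquad \hat q_3=\hat T_{32}=15+\tfrac{15}2w_0,$$
$$\hat T_{21}=19+\tfrac12w_1-w_3,\qquad \hat T_{23}=-15+\tfrac32w_1+w_3 .$$
All have modulus below $150\Gamma\le D$, and so do the averaged flows. By induction on $k$, the generator limits are slack, the reports above are the unique solutions and prices of (3), and (5) leaves $\mu^k=0$.

*The iterates rotate.* The second factor in (6) has squared modulus $1-4\rho_k+5\rho_k^2$, so $\zeta^k_{-1+\mathrm i}\to0$. The modulus of $\zeta^k:=\zeta^k_{1+\mathrm i}$ increases to $\Gamma|\zeta^0|>0$. Its argument advances by steps $\arctan\rho_k$, which tend to zero and have infinite sum. Thus every point of the circle of radius $\Gamma|\zeta^0|$ is a limit point of $(\zeta^k)$. By (7),
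$$\alpha_2^k=1-\tfrac1{16}\operatorname{Re}\big[(1+\mathrm i)\zeta^k\big]+o(1),\qquad \theta_2^k=19-\tfrac1{16}\operatorname{Re}\big[(5-3\mathrm i)\zeta^k\big]+o(1),$$
so neither sequence converges. Finally, $T_{21}^k=\theta_2^k$, because both start at zero and $\hat T_{21}^k=\hat\theta_2^k$. ∎

**Remark 1 (The gap in [1]).** The proof in [1] argues that $(x^k)$ is Cauchy. Its identity for $x^{k+1}-x^k$ multiplies the previous increment by $1-\rho_k$, but the ensuing estimate uses the factor $\rho_k$. This makes the increments appear summable. In the example, $|\zeta^k-\zeta^{k-1}|\ge\rho_k|\zeta^0|$, and they are not.

**Remark 2 (Variants).** Starting from the stand-alone prices $\alpha^0=(20,0,0)$ gives $\zeta^0=30+50\mathrm i$, and the same proof works for a larger $D$. One may then add a common constant to all marginal costs and initial prices. This leaves the deviations unchanged and, for a large constant, makes all costs increasing on $[0,2D]$. If instead $C_3=q_3^2/(2g)$ with $g>15$, the equation for $\lambda$ becomes $\lambda^4=-(1+g)/4$. Two roots then have real part greater than $1$, and the optimum is linearly unstable however small the steps are.

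The second half of the argument in [1], which identifies the limit, can be made rigorous.

**Proposition 1.** *If all problems (3) are feasible and $(T^k,\theta^k,\alpha^k,\mu^k)$ converges to $(T,\theta,\alpha,\mu)$, then $(T,\theta)=(T^*,\theta^*)$ and $\alpha\in\Lambda$.*

The proof is in the Appendix.

### 4.2 An Amended Mechanism

Collect the border quantities in the vector $u(y)=(T_{ij},\theta_i)_{(i,j)}$, with one pair for each tieline end. Let $K$ be the polyhedron of vectors $(T_{ij},\theta_{ij})_{(i,j)}$ such that
$$T_{ij}=(\theta_{ij}-\theta_{ji})/\bar x_{ij},\qquad |T_{ij}|\le\bar T_{ij}.$$
Then (2) says that $u(y)\in K$.

Each area will report one extra number $\hat\psi_{ij}$ per end, a marginal price for the angle. Write $u^k=(T_{ij}^k,\theta_i^k)_{(i,j)}$ for the averaged quantities and $\pi^k=(\alpha_i^k,\psi_{ij}^k)_{(i,j)}$ for the averaged prices. Iteration $k$ is now as follows.

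1. With $s^{k-1}=u^{k-1}-\pi^{k-1}$, the coordinator posts a schedule and prices
$$z^k=\operatorname{proj}_K(s^{k-1}),\qquad p^k=z^k-s^{k-1}.\tag{8}$$

2. Area $a$ solves
$$\min_{y_a\in Y_a}\ C_a(P_a)-\langle p_a^k,u_a(y_a)\rangle+\tfrac12\|u_a(y_a)-z_a^k\|^2.\tag{9}$$
Denote the joint solution by $\hat y^k$, and put $\hat u^k=u(\hat y^k)$ and $r^k=\hat u^k-z^k$. Each area reports its flows, angles and balance multipliers as before. It also reports the angle entries of $p_a^k-r_a^k$ as $\hat\psi_a^k$.

3. All reports are averaged by (4).

The projection is computed one tieline at a time. Let $(f_{ij},\varphi_{ij})$ be the entries of $s^{k-1}$, and put
$$c=f_{ij}-f_{ji}+\tfrac12\bar x_{ij}(\varphi_{ij}-\varphi_{ji}),\qquad d=2+\tfrac12\bar x_{ij}^2 .$$
The scheduled flow $T_{ij}$ is $c/d$ clipped to $[-\bar T_{ij},\bar T_{ij}]$, and the scheduled angle is $\theta_{ij}=(\varphi_{ij}+\varphi_{ji}+\bar x_{ij}T_{ij})/2$. The multiplier $\max\{0,|c|-d\bar T_{ij}\}$ of the flow limit is a capacity price common to both ends. It replaces (5).

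Problem (9) is always well posed. By (1), $P_a$ and $T_a$ fix the angles up to a constant on each connected piece of the area, and each piece contains a boundary bus. So on $Y_a$ the vector $y_a$ is an affine function of $(P_a,u_a)$. The objective is strictly convex in $(P_a,u_a)$ and grows quadratically in $u_a$, while $P_a$ is bounded. Hence $\hat y^k$ exists, is unique, and is a continuous function of $s^{k-1}$.

We use two standard facts about limits, proved in the Appendix.

**Lemma 1.**

*(a) Suppose $\sum\rho_k=\infty$ in (4). If $\operatorname{dist}(\hat x^k,S)\to0$ for a convex set $S$, then $\operatorname{dist}(x^k,S)\to0$.*

*(b) Let $y^k$ minimize a differentiable convex function $F_k$ subject to $Ay\le b^k$, with multiplier $m^k$. Suppose $y^k\to\bar y$, $b^k\to b$ and $\nabla F_k(y^k)\to\nabla F(\bar y)$, where $F$ is differentiable and convex. Then $\bar y$ minimizes $F$ subject to $Ay\le b$, and the distance from $m^k$ to the multiplier set of this problem tends to zero.*

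**Theorem 2.** *Let $\rho_k\in(0,1]$ satisfy $\sum\rho_k(1-\rho_k)=\infty$, as every admissible sequence does. From any initial values, the amended mechanism satisfies*
$$\hat y^k\to y^*,\qquad (T^k,\theta^k)\to(T^*,\theta^*),\qquad \operatorname{dist}(\alpha^k,\Lambda)\to0 .$$
*In particular, $\alpha^k$ converges to the centralized prices when these are unique. In all cases, its boundary entries converge to those of a vector in $\Lambda$.*

*Proof.* Call $(y,p)$ an *equilibrium* if $y$ minimizes $C-\langle p,u(\cdot)\rangle$ over $Y$, and $u(y)$ lies in $K$ and minimizes $\langle p,\cdot\rangle$ there. Adding the two minimality statements shows that $y=y^*$. An equilibrium exists: take for $p$ a multiplier of the constraint $z=u(y)$ in the linearly constrained problem $\min\{C: y\in Y,\ z\in K,\ z=u(y)\}$.

*The inequality.* Fix any equilibrium $(y^*,p^*)$, and put $u^*=u(y^*)$ and $s^*=u^*-p^*$. In (9), the only constraint containing $T_{ij}$ is the balance at bus $i$. Stationarity in $T_{ij}$ therefore says that $\hat\alpha_i^k$ is the corresponding flow entry of $p^k-r^k$. Hence $\hat\pi^k=p^k-r^k$. Since $\hat u^k=z^k+r^k$ and $z^k-p^k=s^{k-1}$, the update (4) gives
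$$s^k=s^{k-1}+2\rho_kr^k.\tag{10}$$
The first-order conditions of (9) and (8) say that
$$\hat y^k\text{ minimizes }C-\langle\hat\pi^k,u(\cdot)\rangle\text{ over }Y,\qquad z^k\text{ minimizes }\langle p^k,\cdot\rangle\text{ over }K.\tag{11}$$
Comparing each with the matching property of the equilibrium, we get $\langle\hat\pi^k-p^*,\hat u^k-u^*\rangle\ge0\ge\langle p^k-p^*,z^k-u^*\rangle$. Subtracting,
$$0\le\langle p^k-p^*-r^k,\ z^k-u^*+r^k\rangle-\langle p^k-p^*,\ z^k-u^*\rangle=-\langle r^k,s^{k-1}-s^*\rangle-\|r^k\|^2.$$
With (10), this yields
$$\|s^k-s^*\|^2\le\|s^{k-1}-s^*\|^2-4\rho_k(1-\rho_k)\|r^k\|^2.\tag{12}$$

*Convergence.* By (12), $(s^k)$ is bounded and $\sum\rho_k(1-\rho_k)\|r^k\|^2<\infty$. So along some subsequence $r^k\to0$ and $s^{k-1}$ tends to a point $\bar s$. By continuity, the iteration started at $\bar s$ has $r=0$. By (11), it then produces an equilibrium $(y^*,\bar p)$ with $\bar s=u^*-\bar p$. Applying (12) to this equilibrium shows that $\|s^k-\bar s\|$ is nonincreasing, so the whole sequence tends to $\bar s$. Continuity gives $\hat y^k\to y^*$ and $\hat\pi^k\to\bar p$. By Lemma 1(a), the averaged flows, angles and boundary prices have the same limits.

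*Prices.* Let $\Lambda_0$ be the set of balance multipliers of the problem $\min_Y\{C-\langle\bar p,u(\cdot)\rangle\}$. By stationarity in $T$, the boundary entries of each of them are the flow entries of $\bar p$. Lemma 1 gives $\operatorname{dist}(\alpha^k,\Lambda_0)\to0$. If $\alpha\in\Lambda_0$, $y\in Y^\circ$ and $u(y)\in K$, then
$$C(P)+\langle\alpha,h(y)\rangle\ \ge\ C(P^*)+\langle\bar p,u(y)-u^*\rangle\ \ge\ C(P^*).$$
Thus $\Lambda_0\subseteq\Lambda$. ∎

## 5 Incentive Compatibility of the Amended Mechanism

As in [1], a *convex deviation* of area $a$ means reporting throughout according to other strictly convex differentiable costs. We fix the initial values independently of the reporting strategies. The posted prices serve only as signals. After $n$ iterations, area $a$ is charged
$$\tau_a^n=\sum_{k=1}^{n-1}\langle\hat\pi_{-a}^{k+1},\ \hat u_{-a}^{k+1}-\hat u_{-a}^k\rangle,$$
where $-a$ denotes the other areas. This charge uses only their reports. The net cost of area $a$ is $J_a^n=C_a(\hat P_a^n)+\tau_a^n$.

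**Corollary 1.** *Suppose $0<\rho_k\le\bar\rho<1$, $\sum\rho_k=\infty$, and all areas other than $a$ are truthful. Let $s^*$ come from an equilibrium for the true costs. Then every convex deviation satisfies*
$$\limsup_n J_a^n(\text{truthful})\le\liminf_n J_a^n(\text{deviation})+\varepsilon,\qquad \varepsilon=\frac{\bar\rho\,\|s^0-s^*\|^2}{4(1-\bar\rho)}.$$

*Proof.* Let $\Delta$ denote the change from iteration $k$ to $k+1$. For a truthful area $b$, (11) gives
$$\langle\hat\pi_b^k,\Delta\hat u_b\rangle\le\Delta C_b\le\langle\hat\pi_b^{k+1},\Delta\hat u_b\rangle.\tag{13}$$
The number $c_0=C_{-a}(\hat P_{-a}^1)$ does not depend on the strategy of area $a$. Summing the right inequality over $b\ne a$ and $k$ gives $J_a^n\ge C(\hat P^n)-c_0$. By Theorem 2 for the reported costs, $\hat P^n$ tends to a feasible dispatch. So $\liminf J_a^n\ge C(P^*)-c_0$ under every convex deviation.

When all areas are truthful, the gaps between the outer terms of (13) are nonnegative. Their sum over the areas is
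$$\langle\Delta\hat\pi,\Delta\hat u\rangle\le\tfrac14\|\Delta z+\Delta p\|^2\le\tfrac14\|\Delta z-\Delta p\|^2=\rho_k^2\|r^k\|^2 .$$
Here we used, in turn, $\hat u+\hat\pi=z+p$, the inequality $\langle\Delta p,\Delta z\rangle\le0$ from (11), and (10). By (12), $\sum_k\rho_k^2\|r^k\|^2\le\varepsilon$. Hence $J_a^n\le C(\hat P^n)-c_0+\varepsilon$, and $C(\hat P^n)\to C(P^*)$. ∎

The bound is the same for all deviations and tends to zero with $\bar\rho$. We make no claim about participation or budget balance.

## 6 Conclusions

Averaging with diminishing weights does not by itself stabilize an exchange of boundary prices and angles. The convergence theorem of [1] fails on three uncongested buses, although limits of its mechanism are optimal. Once the areas are given a feasible tieline schedule and a quadratic penalty for departing from it, the same averaging rule converges on every feasible instance.

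## 7 Appendix

### 7.1 Proof of Lemma 1

(a) The distance to $S$ is a convex function, so
$$\operatorname{dist}(x^k,S)\le(1-\rho_k)\operatorname{dist}(x^{k-1},S)+\rho_k\operatorname{dist}(\hat x^k,S).$$
If $\operatorname{dist}(\hat x^k,S)\le\delta$ for all $k>N$, then $\operatorname{dist}(x^k,S)\le\delta+\operatorname{dist}(x^N,S)\prod_{l=N+1}^k(1-\rho_l)$. The product tends to zero, and $\delta>0$ is arbitrary.

(b) Let $Q$ be the cone of vectors $m\ge0$ that vanish on the constraints slack at $\bar y$. For large $k$ we have $m^k\in Q$ and $A^\top m^k=-\nabla F_k(y^k)$. The cone $A^\top Q$ is finitely generated, hence closed. So the set $\{m\in Q:A^\top m=-\nabla F(\bar y)\}$ is nonempty. Thus $\bar y$ is optimal, and this set is its multiplier set. Hoffman's bound [11] states that the distance from a point to the solution set of a fixed consistent system of linear inequalities is at most a constant times the point's violation of the system. The violation of $m^k$ tends to zero. ∎

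In applying (b), we write each equality constraint as two inequalities.

### 7.2 Proof of Proposition 1

We first show that the limit reproduces itself under (3). After $T_a$ is eliminated, (1) is a linear system for $\theta_a$. It is nonsingular because each connected piece of the area meets a tieline. Hence (3) has at most one solution, and the solutions $\hat y^k$ are bounded.

Replace $|T_{ij}|$ in (3) by a variable $t_{ij}\ge\pm T_{ij}$, and take $\hat t_{ij}^k=|\hat T_{ij}^k|$. By Lemma 1(b), every limit point of $(\hat y^k)$ solves (3) with the limiting data $(\theta,\alpha,\mu)$. So $\hat y^k$ converges to the unique solution $\bar y$ of those problems. By Lemma 1, $\bar y$ has flows $T$ and angles $\theta$, and $\alpha$ is a balance multiplier for it. In particular, $T_{ij}=-T_{ji}=(\theta_i-\theta_j)/\bar x_{ij}$. Passing to the limit in (5) gives $|T_{ij}|\le\bar T_{ij}$, with equality wherever $\mu_{ij}>0$.

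Now express all tieline flows through the angles, and consider the convex function
$$L=C+\langle\alpha,h\rangle+\sum_{\text{tielines}}\frac{\mu_{ij}}2\big(|T_{ij}|-\bar T_{ij}\big),$$
where each tieline is counted once. With the other areas held at $\bar y$, this is the Lagrangian of area $a$'s limiting problem, up to a constant. So $\bar y$ minimizes $L$ in each area's variables separately, subject to the constraints of $Y_a^\circ$. The function $L$ is differentiable at $\bar y$, since $\mu_{ij}>0$ implies $T_{ij}\ne0$. Adding the areas' first-order conditions shows that $\bar y$ minimizes $L$ jointly. Therefore every $y\in Y^\circ$ satisfying (2) has
$$C(P)+\langle\alpha,h(y)\rangle\ge L(y)\ge L(\bar y)=C(\bar P).$$
Since $\bar y$ is feasible, $\bar y=y^*$ and $\alpha\in\Lambda$. ∎
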